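# The exact worst-case depth for universal approximation by hypercomplex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of hidden layers that a hypercomplex-valued network needs in order to be universal depends on the basis in which its split activation acts. Saad [2026] proved that, for an algebra of dimension $d\ge2$ with a left identity, $d-1$ layers suffice whenever any number does. He asked for the largest depth required by a basis of a given associative algebra. We answer this question for every finite-dimensional associative real algebra with identity. Let $\mu$ be the greatest length of a chain of proper nonzero left ideals on none of whose factors the algebra acts by scalars. The worst-case depth is $\mu+1$, except in explicitly characterized cases where it is $\mu+2$. Among Frobenius algebras there are exactly seven exceptions. We also determine all depths that occur, replace $d-1$ by the sharp bound $\lceil d/2\rceil$ for associative algebras with identity, and compute the worst-case depth of every real Clifford algebra. For non-associative algebras with a left identity, we obtain the exact worst-case depth with real output weights, and determine it to within one layer with algebra-valued output weights.

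**Mathematics Subject Classification.** Primary 68T07; Secondary 15A66, 16G10.

**Keywords.** Clifford algebra, Depth, Frobenius algebra, Hypercomplex-valued neural network, Left ideal, Universal approximation.

## 1. Introduction

A hypercomplex-valued network alternates two operations: left multiplication by elements of a real algebra $\mathcal A$, and a real activation applied to each coordinate in a basis $\mathcal E$. The first respects left ideals and the second respects coordinate subspaces. If these two families of subspaces are closely aligned, many layers may be needed before the network can approximate all continuous maps.

The projective geometric algebra $\mathrm{Cl}(3,0,1)$, of dimension 16, illustrates the problem. Its blade basis is universal at no depth, while a generic basis is universal with one hidden layer. For an arbitrary basis that is universal at some depth, the known guarantee is 15 hidden layers. We show that three always suffice and that some bases need three.

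For real networks with a continuous non-polynomial activation, one hidden layer is enough [Leshno et al., 1993]. With split activations, single-layer theorems were obtained for quaternions by Arena et al. [1997], for non-degenerate Clifford algebras by Buchholz and Sommer [2008], and under a general non-degeneracy condition by Valle et al. [2024]. Voigtlaender [2023] treated general activations over $\mathbb C$. The closest work, and our starting point, is Saad [2026]. For a *fixed* basis he gives an exact criterion for universality at each depth. He deduces the bound $d-1$ and shows that it is attained by an algebra that is non-associative for $d\ge3$. His first open problem asks for the largest least universal depth over *all* bases of a given associative algebra. His computations produced no value above three.

Three questions therefore remain. Can associative algebras require unbounded depth? If so, how fast can it grow with $d$? Which property of the algebra determines it?

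The answers come from one observation: a basis is slow when its coordinate subspaces interlace with a long chain of left ideals. A subspace that is not an ideal fits between two left ideals precisely when the algebra does not act by scalars on their quotient. Write $\delta(\mathcal A)$ for the largest finite least universal depth, and $\mu(\mathcal A)$ for the greatest length of a chain of proper nonzero left ideals with non-scalar factors. We prove the following.

- For every associative algebra with identity, $\delta=\mu+1$ or $\delta=\mu+2$, and a basis-free criterion decides which (Theorem 5.1).
- For Frobenius algebras, $\delta=\mu+1$ except for $\mathbb R^3$ and the $2\times2$ and $3\times3$ matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$ (Corollary 5.5).
- The finite least depths that occur are exactly $1,\dots,\delta$ for a Frobenius algebra, and $2,\dots,\delta$ for any other associative algebra with identity (Corollary 5.5).
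- The maximum of $\delta$ over associative algebras with identity of dimension $d$ is $\lceil d/2\rceil$ (Corollary 5.6).
- For every algebra with a left identity, chains of subspaces give the worst-case depth exactly for real output weights, and to within one for algebra-valued output weights (Theorem 4.1). This contains the bound $d-1$.

Section 2 recalls Saad's criterion and defines the invariants. Section 3 constructs slow bases. Sections 4 and 5 treat algebras with a left identity and associative algebras. Section 6 computes examples, and Section 7 lists what remains open.

## 2. Algebras, bases, and chains

Throughout, $\mathcal A$ is a real algebra of dimension $d$ with a left identity, and $\sigma\in C(\mathbb R)$ is non-polynomial. Associativity is assumed only where stated. A product of subspaces means the span of the products.

Let $\mathcal E=(e_1,\dots,e_d)$ be a basis with dual basis $\Phi=\{e_1^*,\dots,e_d^*\}$, and put $\sigma_{\mathcal E}(x)=\sum_j\sigma(e_j^*(x))e_j$. A hidden unit computes $\sigma_{\mathcal E}(\sum_l w_ly_l+b)$ from the outputs $y_l$ of the preceding layer, with $w_l,b\in\mathcal A$. Fix $n\ge1$. The class $\mathcal N_k$ consists of the maps $\mathcal A^n\to\mathcal A$ computed by $k$ hidden layers of arbitrary widths, followed by an output $\sum_l\alpha_ly_l$ with $\alpha_l\in\mathcal A$. Requiring $\alpha_l\in\mathbb R$ gives the class $\mathcal N_k^{\mathbb R}$. A class is *universal* if it is dense in $C(K,\mathcal A)$ for every compact $K\subset\mathcal A^n$.

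Following Saad [2026], write $i\to j$ if $e_j^*(\mathcal Ae_i)\ne0$, and define the *blind subspaces*
$$N_j^{(1)}=\{x: e_j^*(\mathcal Ax)=0\},\qquad N_j^{(k+1)}=\bigcap_{i\to j}N_i^{(k)}.$$
A *coordinate subspace* is one spanned by basis vectors. We call $\mathcal E$ *admissible* if no proper nonzero coordinate subspace is a left ideal.

**Theorem 2.1** (Saad [2026, Theorems 4.4, 5.1, 5.2 and Corollary 5.6]).

(a) *$\mathcal N_k$ is universal if and only if $\sum\{\mathcal Ae_j: N_j^{(k)}=0\}=\mathcal A$.*

(b) *Some $\mathcal N_k$ is universal if and only if $\mathcal E$ is admissible.*

(c) *An associative algebra with identity has admissible bases. It has a basis for which $\mathcal N_1$ is universal if and only if it is a Frobenius algebra.*

The proof of (a) also settles real output weights. By Saad [2026, Eq. (5.2)], the functions $g(e_j^*(z))$, with $g\in C(\mathbb R)$ and $z$ a pre-activation in layer $k$, span a dense subspace of the functions in $C(K)$ that are constant on cosets of $(N_j^{(k)})^n$. The $j$-th coordinate of a map in $\mathcal N_k^{\mathbb R}$ lies in this span.

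Conversely, the differences $\sigma(\lambda t+\theta)-\sigma(\lambda t+\theta')$ span a dense subspace of $C(\mathbb R)$ [Saad, 2026, Lemma 3.1]. Subtracting units whose biases differ only in coordinate $j$ therefore approximates every map $g(e_j^*(z))e_j$. Hence
$$\mathcal N_k^{\mathbb R}\text{ is universal}\iff N_j^{(k)}=0\text{ for all }j.\tag{2.1}$$

The *least depth* of an admissible basis is the least $k$ for which $\mathcal N_k$ is universal. Let $\delta(\mathcal A)$ be its maximum over admissible bases. The *least real depth* and $\delta^{\mathbb R}(\mathcal A)$ are defined in the same way from $\mathcal N_k^{\mathbb R}$.

We work mostly in the dual space $W=\mathcal A^*$, with the action $(\varphi a)(x)=\varphi(ax)$. For a subspace $X\subseteq W$, let $\operatorname{supp}X\subseteq\Phi$ be the set of basis vectors that occur in elements of $X$. Put
$$[X]=\operatorname{span}(\operatorname{supp}X),\qquad T(X)=[X]\mathcal A .$$
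Then $X\subseteq[X]\subseteq T(X)$, and $T$ preserves sums. Writing $T^k(\varphi)$ for $T^k(\mathbb R\varphi)$, set
$$Y_k=\operatorname{span}\{\varphi\in\Phi: T^k(\varphi)\ne W\}.$$
These subspaces decrease with $k$.

**Lemma 2.2.** *The class $\mathcal N_k$ fails to be universal if and only if $u\mathcal A\subseteq Y_k$ for some nonzero $u\in W$. The class $\mathcal N_k^{\mathbb R}$ fails to be universal if and only if $Y_k\ne0$.*

*Proof.* We have $i\to j$ exactly when $e_i^*\in\operatorname{supp}(e_j^*\mathcal A)$. Induction gives $(N_j^{(k)})^\perp=T^k(e_j^*)$. A functional $u$ annihilates $\mathcal Ae_j$ exactly when $e_j^*\notin\operatorname{supp}(u\mathcal A)$. Now apply Theorem 2.1(a) and (2.1). □

**Definition 2.3.** A *ladder* of length $r\ge1$ is a sequence of subspaces $V_1,\dots,V_r$ of $\mathcal A$, none of them a left ideal, such that
$$\mathcal Ax\subseteq V_1\ \text{ for some }x\ne0,\qquad \mathcal AV_t\subseteq V_{t+1}\quad(1\le t<r).$$
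It is *inner* if $\mathcal AV_r\ne\mathcal A$. Let $\nu(\mathcal A)$ and $\mu(\mathcal A)$ be the greatest lengths of a ladder and of an inner ladder, with value $0$ if there is none.

A ladder is strictly increasing, and deleting its last term leaves an inner ladder or nothing. Thus $\mu\le\nu\le\mu+1$.

For the rest of this section, let $\mathcal A$ be associative with identity, with Jacobson radical $\mathfrak r$. We use standard module theory, for which see Skowroński and Yamagata [2011]. The space $W$ is a right module, and its submodules are the annihilators of the left ideals. Its socle is
$$\operatorname{soc}W=\{\varphi:\varphi\mathfrak r=0\}=\mathfrak r^\perp\cong\mathcal A/\mathfrak r .$$
The algebra is Frobenius exactly when $W\cong\mathcal A$ as right modules. By Lemma 2.2, $\mathcal N_k$ fails to be universal exactly when $Y_k$ contains a simple submodule.

A *character* is a unital homomorphism $\chi:\mathcal A\to\mathbb R$. Distinct characters are linearly independent. If $\varphi\cdot\ker\chi=0$, then $\varphi$ vanishes on $\ker\chi$. Hence
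$$\{\varphi\in W:\varphi\cdot\ker\chi=0\}=\mathbb R\chi,\tag{2.2}$$
and the lines $\mathbb R\chi$ are the only one-dimensional submodules of $W$. A module is *scalar* if each of its subspaces is a submodule. For a nonzero module, this means that $\mathcal A$ acts through a character.

An *inner chain* of length $r\ge1$ is a chain of left ideals
$$0\ne L_0\subset L_1\subset\dots\subset L_r\ne\mathcal A$$
with no factor $L_t/L_{t-1}$ scalar.

**Lemma 2.4.** *For an associative algebra with identity, $\mu$ is the greatest length of an inner chain, or $0$ if there is none.*

*Proof.* Given an inner ladder, put $L_0=\mathcal Ax$ and $L_t=\mathcal AV_t$. Then $L_{t-1}\subseteq V_t\subseteq L_t$, so no factor is scalar. Given an inner chain, choose between $L_{t-1}$ and $L_t$ a subspace $V_t$ that is not a left ideal, and choose $0\ne x\in L_0$. □

**Definition 2.5.** An inner chain is *returning* if $\dim L_0\ge2$ and, for some two-sided ideal $\mathfrak m$ of codimension one,
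$$L_1\not\subseteq\mathfrak m,\qquad L_0\cap\mathfrak mL_r=0 .$$

Dually, the submodules $M_t=L_{r-t}^\perp$ form a chain $0\ne M_0\subset\dots\subset M_r\ne W$ with non-scalar factors. Write $\mathfrak m=\ker\chi$ and
$$H=(\mathfrak mL_r)^\perp=\{\varphi:\varphi\mathfrak m\subseteq M_0\}.$$
The three conditions of Definition 2.5 become
$$\operatorname{codim}M_r\ge2,\qquad \chi\notin M_{r-1},\qquad H+M_r=W.\tag{2.3}$$

## 3. Three constructions of bases

The first lemma is a version for flags of the classical fact that a non-scalar real matrix is similar to one without zero entries. For the general correspondence between connectivity of digraphs and invariant subspaces of matrix spaces, see Li et al. [2022].

**Lemma 3.1.** *Let $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_{r+1}=\mathcal A$, where $r\ge1$ and none of $V_1,\dots,V_r$ is a left ideal. Let $h(i)$ be the least $t$ with $i\le\dim V_t$. There is a basis with $e_i\in V_{h(i)}$ for all $i$, such that $i\to j$ whenever $h(j)\le h(i)+1$.*

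*Proof.* Call a basis *adapted* if $e_i\in V_{h(i)}$ for all $i$. Adapted bases form a nonempty Zariski-open subset of $\prod_iV_{h(i)}$. By Cramer's rule, each condition $i\to j$ is open. It is therefore enough to realize each required edge separately. The left identity supplies the loops.

Fix $i\ne j$, and put $t=h(i)$ and $t'=h(j)\le t+1$. We claim that there are $x\in V_t\setminus V_{t-1}$ and $w\in\mathcal A$ with
$$wx\notin\mathbb Rx+V_{t'-1}.\tag{3.1}$$
If $t\le r$, choose $w$ with $wV_t\not\subseteq V_t$. Two proper subspaces do not cover $V_t$, so some $x\in V_t\setminus V_{t-1}$ has $wx\notin V_t$.

If $t=r+1$, choose in the same way $u\in V_r\setminus V_{r-1}$ and $w$ with $wu\notin V_r$. The vectors $u,wu$ are independent modulo $V_{r-1}$. So are $x,wx$ for every $x\notin V_r$ close enough to $u$, and this gives (3.1) when $t'\le r$. When $t'=r+1$, the codimension of $V_r$ is at least two. Choose $y\notin V_r+\mathbb Rwu$. Then $wu\notin V_r+\mathbb Ry$, so one of $x=y$ and $x=y+u$ satisfies (3.1).

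Take an adapted basis with $e_i=x$. By (3.1), $e_m^*(wx)\ne0$ for some $m\ne i$ with $h(m)\ge t'$. If $e_j^*(wx)=0$, replace $e_m$ by $e_m-e_j$. The basis remains adapted, and now $e_j^*(wx)\ne0$. □

**Lemma 3.2.** *If an associative algebra with identity has a returning chain of length $r$, then $\delta\ge r+2$.*

*Proof.* Use the notation of (2.3). Since $\chi\in H$, there is a subspace $X\subseteq H$ with
$$\chi\in X,\qquad X+M_r=W,\qquad X\cap M_r\subseteq\mathbb R\chi .$$
We have $\dim X\ge2$, so (2.2) gives $0\ne X\mathfrak m\subseteq M_0$.

For $1\le t\le r$, choose a hyperplane $C_t$ of $M_t$ that contains $M_{t-1}$ and is not a submodule. A generic hyperplane containing $M_{t-1}$ will do, since the factor is non-scalar. As $\chi\notin M_{r-1}$, we may also require $\chi\notin C_r$. Put $C_0=0$ and $B_0=X$, and choose subspaces $B_t$ with $C_t=C_{t-1}\oplus B_t$.

If $\chi\in M_r$, then $W=B_0\oplus\dots\oplus B_r$. Otherwise this sum is a hyperplane. In that case complete it with a line $B_{r+1}$ that is not a submodule and is not contained in $M_r$.

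For $t\ne t'$, say that $B_t$ *feeds* $B_{t'}$ if $B_t\mathcal A$ has nonzero projection to $B_{t'}$. For $1\le t\le r$ we have $C_t\mathcal A=M_t$ and $C_{t-1}\mathcal A\subseteq C_t$, so $B_t\mathcal A$ contains some $v_t\in M_t\setminus C_t$. It follows that:

- $B_0$ feeds $B_1$, because $0\ne X\mathfrak m\subseteq B_1$.
- $B_t$ feeds $B_{t+1}$ for $1\le t<r$, because $v_t\in C_{t+1}\setminus C_t$.
- If $\chi\in M_r$, then $B_r$ feeds $B_0$.
- If $\chi\notin M_r$, then $B_r$ feeds both $B_0$ and $B_{r+1}$, because each meets $M_r$ trivially. The line $B_{r+1}$ feeds some other block, because it is not a submodule.

The feeding relation is thus strongly connected.

Form $\Phi$ from generic bases of the blocks. Whenever $B_t$ feeds $B_{t'}$, every basis vector of $B_{t'}$ then lies in $\operatorname{supp}(\varphi\mathcal A)$ for every basis vector $\varphi$ of $B_t$. Indeed, these are finitely many nonempty Zariski-open conditions. A nonzero coordinate submodule must therefore be $W$, and the basis is admissible.

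For $\varphi\in\Phi\cap X$ we have $\varphi\mathcal A\subseteq\mathbb R\varphi+M_0$. Also $T(M_{t-1})\subseteq C_t\mathcal A=M_t$. Hence
$$T^{r+1}(\varphi)\subseteq\mathbb R\varphi+M_r\ne W .$$
Thus $\mathbb R\chi\subseteq X\subseteq Y_{r+1}$, and $\mathcal N_{r+1}$ is not universal. □

Below, $D$ and $D'$ denote any of $\mathbb R,\mathbb C,\mathbb H$, and $\mathbb R^c$ carries the componentwise product.

**Lemma 3.3.** *We have $\delta(\mathbb R^3)\ge2$, $\delta(\operatorname{Mat}_2(D))\ge2$ and $\delta(\operatorname{Mat}_3(D))\ge3$.*

*Proof.* For $\mathbb R^3$, take $\Phi=\{\chi_1+\chi_2,\ \chi_2+\chi_3,\ \chi_3+\chi_1\}$. Each character has full support, so the basis is admissible, and $Y_1=W$.

For $\operatorname{Mat}_m(D)$ with $m\ge2$, write $W=B\otimes_{\mathbb R}\mathbb R^m$, where $B$ is the simple module. Split $B=B'\oplus B''$ into nonzero real subspaces. Given bases $(f_i)$ and $(g_i)$ of $\mathbb R^m$, let $\Phi$ consist of the vectors $b'\otimes f_i$ and $b''\otimes g_i$, where $b'$ and $b''$ run through bases of $B'$ and $B''$.

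A coordinate submodule is a sum of modules $B\otimes f_i$ and $B\otimes g_i$, so it has the form $B\otimes E$. Intersecting with $B'\otimes\mathbb R^m$ and $B''\otimes\mathbb R^m$ shows that $E$ is a coordinate subspace for both $(f_i)$ and $(g_i)$. Our basis is therefore admissible if these two bases share no proper nonzero coordinate subspace.

For $m=2$, take $g_1=f_1+f_2$ and $g_2=f_1-f_2$. The basis is admissible, and $Y_1=W$.

For $m=3$, take
$$g_1=f_1+f_2,\qquad g_2=f_1+f_2+f_3,\qquad g_3=f_2+f_3 .$$
In $f$-coordinates, the coordinate planes of $(g_i)$ are $x_1=x_2$, $x_2=x_3$ and $x_2=x_1+x_3$. No coordinate line or plane is shared, so the basis is admissible. Since $f_1=g_2-g_3$ and $f_3=g_2-g_1$, each $v\in\{f_1,f_3,g_1,g_3\}$ lies in a coordinate plane of the other basis. Thus $T(B\otimes v)\ne W$, and
$$Y_2\supseteq B'\otimes\operatorname{span}(f_1,f_3)+B''\otimes\operatorname{span}(g_1,g_3).$$
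As $f_1-f_3=g_1-g_3$, this subspace contains the submodule $B\otimes(f_1-f_3)$. □

## 4. Algebras with a left identity

The upper bound in the next theorem refines the counting argument of Saad [2026, Theorem 5.2]. Lemma 3.1 provides the matching bases.

**Theorem 4.1.** *Let $\mathcal A$ have a left identity and at least one admissible basis. Then*
$$\delta^{\mathbb R}=\nu+1,\qquad \mu+1\le\delta\le\nu+1\le\mu+2 .$$
*Every integer from $2$ to $\delta$ is the least depth of some basis. Every integer from $2$ to $\delta^{\mathbb R}$ is the least real depth of some basis.*

*Proof.* Fix an admissible basis, and suppose that $T^k(\varphi)\ne W$ for some $\varphi\in\Phi$ and $k\ge1$. For $0\le t<k$, the coordinate subspace $X_t=[T^t(\varphi)]$ is nonzero and proper, and $X_t\mathcal A=T^{t+1}(\varphi)$.

Put $V_t=X_{k-t}^\perp$ for $1\le t\le k$. By admissibility, no $V_t$ is a left ideal. We have $\mathcal AV_t\subseteq V_{t+1}$ for $t<k$, and $\mathcal Ax\subseteq V_1$ for every $x\in T^k(\varphi)^\perp$. This is a ladder, so $k\le\nu$. Consequently $Y_{\nu+1}=0$, and both least depths are at most $\nu+1$.

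Conversely, take a ladder of length $r\ge1$ and the basis given by Lemma 3.1. Any vertex of the support digraph reaches any other in at most $r$ steps. The basis is therefore admissible, and $[T^r(\varphi)]=W$ for all $\varphi\in\Phi$. Hence $Y_{r+1}=0$.

The subspaces $V_t^\perp$ are coordinate subspaces, so
$$T(V_{t+1}^\perp)\subseteq V_t^\perp\quad(1\le t<r),\qquad T(V_1^\perp)\subseteq x^\perp\ne W .$$
Thus $0\ne V_r^\perp\subseteq Y_r$, and the least real depth is exactly $r+1$. If the ladder is inner, a nonzero $u\in(\mathcal AV_r)^\perp$ satisfies $u\mathcal A\subseteq V_r^\perp\subseteq Y_r$. The least depth is then also $r+1$.

By truncation, ladders of all lengths $1,\dots,\nu$ and inner ladders of all lengths $1,\dots,\mu$ exist. Since the maximum $\delta\le\mu+2$ is itself attained, all assertions follow. □

In any ladder, $\dim V_1\ge2$: otherwise $V_1=\mathbb Rx$ would be a left ideal. Since $V_r\ne\mathcal A$, we get $\nu\le d-2$ for $d\ge2$. Theorem 4.1 therefore contains the bound $d-1$.

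## 5. Associative algebras

In this section $\mathcal A$ is associative with identity. Our main theorem decides between the two values left by Theorem 4.1.

**Theorem 5.1.** *We have $\delta(\mathcal A)=\mu(\mathcal A)+2$ in each of the following cases:*

(a) *$\mathcal A$ is isomorphic to $\mathbb R^3$, $\operatorname{Mat}_2(D)$ or $\operatorname{Mat}_3(D)$, with $D\in\{\mathbb R,\mathbb C,\mathbb H\}$;*

(b) *$\mu(\mathcal A)=0$ and $\mathcal A$ is not a Frobenius algebra;*

(c) *$\mu(\mathcal A)\ge1$ and some inner chain of length $\mu(\mathcal A)$ is returning.*

*In all other cases, $\delta(\mathcal A)=\mu(\mathcal A)+1$.*

The substance of the proof is that there are no further exceptions. We first fix notation.

For a module $M$, let $\lambda(M)$ be the greatest number of non-scalar factors in a chain of submodules. Call a simple module *large* if its real dimension is at least two, and let $b(M)$ count the large composition factors of $M$. Then $\lambda(M)=0$ exactly when $M$ is scalar, and
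$$\lambda(M)\ge b(M),\qquad \lambda(M)\ge\lambda(M')+\lambda(M/M')\quad(M'\subseteq M).$$
Scalar factors can be merged into neighboring non-scalar factors. Lemma 2.4 therefore gives, for submodules of $W$,
$$\lambda(M/M')\le\mu\qquad\text{whenever }0\ne M'\subseteq M\ne W.\tag{5.1}$$

Fix an admissible basis, and let $M\subseteq W$ be a nonzero submodule. If $[M]$ is a submodule, then $[M]=W$. We use this in two forms:
$$T(M)\ne W\ \Longrightarrow\ T(M)/M\text{ is non-scalar},\tag{5.2}$$
$$\varphi\mathcal A\subseteq\mathbb R\varphi+M\ \text{ for all }\varphi\in\operatorname{supp}M\ \Longrightarrow\ [M]=W.\tag{5.3}$$

In the next three lemmas, assume $r=\mu\ge1$. Call a nonzero submodule $M$ *slow* if $T^r(M)\ne W$. Nonzero submodules of a slow module are slow. A basis vector $\varphi$ lies in $Y_{r+1}$ exactly when $\varphi\mathcal A$ is slow.

**Lemma 5.2.** *Let $M$ be slow and $0\le t\le r$.*

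(a) *$\lambda(T^t(M)/M')\le t$ for every nonzero submodule $M'\subseteq T^t(M)$.*

(b) *If $M$ is a large simple module, then $b(T^t(M))\le t+1$. If equality holds, then $T^t(M)$ has no one-dimensional submodule, and $T^t(M)/U$ is scalar for every submodule $U$ with $M\subseteq U\subseteq T^t(M)$ and $b(U)=t+1$.*

*Proof.* By (5.2), the chain $T^t(M)\subset\dots\subset T^r(M)$ has $r-t$ non-scalar factors. Now (5.1) gives (a). For the first and last assertions of (b), apply (a) with $M'=M$. In the case of equality, a one-dimensional submodule $M'$ would give $\lambda(T^t(M)/M')\ge t+1$, contrary to (a). □

**Lemma 5.3.** *If $\mathcal A$ is not of the form $\operatorname{Mat}_3(D)$, then the sum of the slow simple submodules of $W$ is direct.*

*Proof.* Otherwise take a minimal family $S_1,\dots,S_q$ of distinct slow simple submodules whose sum is not direct. Its members are isomorphic, and each lies in the sum of the others. By (2.2) they are large. Put $Q_i=T(S_i)$. Since $\operatorname{supp}S_i\subseteq\bigcup_{j\ne i}\operatorname{supp}S_j$,
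$$\text{each }\varphi\in\operatorname{supp}S_i\text{ satisfies }\varphi\mathcal A\subseteq Q_i\cap Q_j\text{ for some }j\ne i.\tag{5.4}$$

*The case $r=1$.* Suppose that every simple submodule of $W$ is isomorphic to $S_1$. Then $\mathcal A/\mathfrak r\cong\operatorname{Mat}_m(D)$ with $m\ge2$. All composition factors are large, so $\mathcal A$ has length $\mu+2=3$. As $\mathcal A$ is a direct sum of $m$ isomorphic left ideals, we get $m=3$ and $\mathfrak r=0$. This case was excluded.

There is thus a simple submodule $S'\not\cong S_1$. Put $U=S_1\oplus S_2$. Since $\lambda(U)=2$, (5.1) forces $W=U\oplus S'$. Each $Q_i$ lies strictly between $S_i$ and $W$, so it equals $U$ or $S_i\oplus S'$. If $Q_1=Q_2=U$, then $[U]=U$, contrary to admissibility. We may therefore assume $Q_1=S_1\oplus S'$. By (5.4), $\operatorname{supp}S_1\subseteq S_1\cup S'$. This gives $[S_1]=S_1$, again a contradiction.

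From now on let $r\ge2$, so that Lemma 5.2 applies with $t=1$ and $t=2$.

*Step 1: $b(Q_i\cap Q_j)\le1$ for $i\ne j$, and $b(Q_i)=2$ for some $i$.*

Suppose $b(Q_i\cap Q_j)=2$. Then neither $Q_i$ nor $Q_j$ has a large factor modulo the intersection, so both contain $U=S_i\oplus S_j$. By Lemma 5.2(b), both are scalar modulo $U$. Since $\operatorname{supp}U\subseteq Q_i\cup Q_j$, (5.3) gives $[U]=W$. But $[U]\subseteq T^2(S_i)\ne W$. This proves the first assertion.

Next suppose $b(Q_1)=1$. The modules $\varphi\mathcal A$, with $\varphi\in\operatorname{supp}S_1$, sum to $Q_1$. One of them therefore has a large factor, and so contains $S_1$. By (5.4), some $Q_j$ with $j\ne1$ contains $S_1\oplus S_j$. Then $b(Q_j)=2$.

*Step 2: the structure of $Q_i$ when $b(Q_i)=2$.*

Such a module has no one-dimensional submodule. For $\varphi\in\operatorname{supp}S_i$, (5.4) and Step 1 give $b(\varphi\mathcal A)\le1$. Hence the socle $P_\varphi$ of $\varphi\mathcal A$ is a large simple module, and $b(\varphi\mathcal A/P_\varphi)=0$.

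Put $U_i=\sum_\varphi P_\varphi$. Then $b(Q_i/U_i)=0$, so $U_i=\operatorname{soc}Q_i$, and $U_i$ has length two. By Lemma 5.2(b), $Q_i/U_i$ is scalar. Since $\varphi\mathcal A\cap U_i=P_\varphi$, we obtain
$$\varphi\mathcal A=\mathbb R\varphi+P_\varphi .$$

Renumber so that $b(Q_1)=2$, and write $U=U_1$. For a simple $P\subseteq U$, put
$$Z_P=\{\varphi\in\operatorname{supp}S_1:P_\varphi=P\},\qquad \widehat P=P+\operatorname{span}Z_P .$$
The submodule $\widehat P\subseteq Q_1$ has only one large factor, so its socle is $P$. We claim that
$$\text{no submodule }R\text{ satisfies both }P\not\subseteq R\text{ and }\operatorname{supp}P\subseteq Z_P\cup R.\tag{5.5}$$
Such an $R$ would meet $\widehat P$ trivially. Write $v\in P$ as $z+\rho$, with $z\in\operatorname{span}Z_P$ and $\rho\in R$. Then $\rho=v-z\in\widehat P\cap R=0$. Thus $\operatorname{supp}P\subseteq Z_P$, and (5.3) gives $W=[P]\subseteq Q_1$, which is false. This proves (5.5).

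The modules $P_\varphi$, with $\varphi\in\operatorname{supp}S_1$, sum to $U$. So one of them, say $P$, differs from $S_1$. There is a second one, $P'\notin\{S_1,P\}$. Otherwise $\operatorname{supp}S_1\subseteq Z_{S_1}\cup\widehat P$, contrary to (5.5).

*Step 3: $T(P)\cap U=P$ and $T(P')\cap U=P'$.*

By symmetry it suffices to exclude $U\subseteq T(P)$. Suppose this inclusion holds. By (5.4), $P\subseteq Q_j$ for some $j\ne1$. If $b(Q_j)=1$, then $P=S_j$ and $U\subseteq T(P)=Q_j$, which is impossible.

Hence $b(Q_j)=2$, and Step 1 gives $U\cap U_j=P$. The module
$$V=U+U_j=S_1+U_j$$
is semisimple, has $b(V)=3$, and lies in $T^2(S_j)$. By Lemma 5.2(b), $T^2(S_j)/V$ is scalar. So is $Q_1/U$, and $\operatorname{supp}V\subseteq Q_1\cup T^2(S_j)$. Now (5.3) gives $[V]=W$.

It follows that $T^3(S_j)=W$, so $r=2$. It also follows that $Q_1+T^2(S_j)=W$, so $Q_1\ne U$. The nonzero scalar module $Q_1/U$ supplies a character $\chi$. Since $\lambda(V)=3>r$, applying (5.1) to $\mathbb R\chi\subset V\oplus\mathbb R\chi$ forces $W=V\oplus\mathbb R\chi$. Then $W$ is semisimple and $Q_1=\operatorname{soc}Q_1=U$, a contradiction.

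*Step 4: conclusion.*

Let $\varphi\in\operatorname{supp}P$. Since $P\subseteq S_1+P'$, either $\varphi\in\operatorname{supp}P'\subseteq T(P')$ or $\varphi\in\operatorname{supp}S_1$. In the second case $P_\varphi\subseteq T(P)\cap U=P$, so $\varphi\in Z_P$. Therefore $\operatorname{supp}P\subseteq Z_P\cup T(P')$. By Step 3, $P\not\subseteq T(P')$. This contradicts (5.5). □

For a slow simple submodule $S$, let $\Phi_S$ be the set of $\varphi\in\Phi\cap Y_{r+1}$ with $\operatorname{soc}(\varphi\mathcal A)=S$, and put $X_S=\operatorname{span}\Phi_S$. Lemma 5.2(a) with $t=0$ gives
$$\varphi\mathcal A=\mathbb R\varphi+S\qquad(\varphi\in\Phi_S).\tag{5.6}$$

**Lemma 5.4.** *If no inner chain of length $r$ is returning, then $X_S\cap\operatorname{soc}W$ is a proper subspace of $S$, for every slow simple submodule $S$.*

*Proof.* If $S\subseteq X_S$, then (5.3) and (5.6) give $[S]=W$, although $S$ is slow. It remains to exclude a vector $v\in X_S\cap\operatorname{soc}W$ outside $S$.

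By (5.6), $\mathcal A$ acts on each $\varphi\in\Phi_S\setminus S$, modulo $S$, through a character. Group the terms of $v$ outside $S$ by these characters, so that $v\equiv\sum_\chi v_\chi\pmod S$. By independence of characters, each $v_\chi$ lies in $v\mathcal A+S\subseteq\operatorname{soc}W$. Choose $\chi$ with $v_\chi\notin S$. The submodule $S+\mathbb Rv_\chi$ is semisimple, so (2.2) gives
$$S+\mathbb Rv_\chi=S\oplus\mathbb R\chi.\tag{5.7}$$
Let $Z=\operatorname{supp}(\mathbb Rv_\chi)$ and $H_0=S+\operatorname{span}Z$. Then $H_0$ is a submodule containing $\chi$, and $H_0\cdot\ker\chi\subseteq S$.

We claim that $H_0/\mathbb R\chi$ is non-scalar. Suppose that $\mathcal A$ acts on it through a character $\chi'$. Since $S$ embeds in it, $S=\mathbb R\chi'$ and $\chi'\ne\chi$. The algebra acts on $H_0/(S+\mathbb R\chi)$ through both characters, so this quotient is zero. Thus $H_0$ is semisimple. But each $\varphi\in Z$ generates a submodule strictly larger than its socle $S$. This proves the claim.

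By Lemma 5.2(a), $H_0$ is not slow. Put $M_t=T^t(S)$. By (5.2), $M_0\subset\dots\subset M_r\ne W$ has non-scalar factors. Using (5.6),
$$W=T^r(H_0)=M_r+\operatorname{span}Z .$$
Hence $H_0+M_r=W$, and some $\varphi\in Z$ lies outside $M_r$. For this vector,
$$M_r+\mathbb R\varphi\subseteq T^{r+1}(\varphi)\ne W,$$
so $\operatorname{codim}M_r\ge2$.

Finally, if $\chi\in M_{r-1}$, then $v_\chi\in M_{r-1}$ by (5.7). This would give $Z\subseteq[M_{r-1}]\subseteq M_r$, which is false. All three conditions of (2.3) therefore hold, contrary to the hypothesis. □

*Proof of Theorem 5.1.* Theorem 4.1 gives $\mu+1\le\delta\le\mu+2$. We have $\mu(\mathbb R^3)=\mu(\operatorname{Mat}_2(D))=0$ and $\mu(\operatorname{Mat}_3(D))=1$. Cases (a), (b) and (c) thus follow from Lemma 3.3, Theorem 2.1(c) and Lemma 3.2, respectively.

Suppose that none of these cases holds, and that for some admissible basis $Y_{\mu+1}$ contains a simple submodule $S_0$. We derive a contradiction.

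*The case $\mu=r\ge1$.* Let $\Sigma$ be the set of slow simple submodules. Their sum is direct by Lemma 5.3. Let $E$ be the set of $\varphi\in\Phi\cap Y_{r+1}$ that belong to no $\Phi_S$.

For $\varphi\in E$, the module $\varphi\mathcal A$ has two distinct simple submodules. Its quotient by either one is scalar by Lemma 5.2(a). It is also cyclic, so it is one-dimensional. Consequently
$$\varphi=\alpha\chi+\alpha'\chi',\qquad \alpha\alpha'\ne0,\tag{5.8}$$
for distinct characters with $\mathbb R\chi,\mathbb R\chi'\in\Sigma$.

Write $v\in S_0$ as $v_E+\sum_{S\in\Sigma}v_S$, with $v_E\in\operatorname{span}E$ and $v_S\in X_S$. The radical annihilates $v$ and $v_E$, and (5.6) gives $v_S\mathfrak r\subseteq S$. Directness forces $v_S\mathfrak r=0$ for every $S$. By Lemma 5.4, $v_S$ lies in a fixed proper subspace of $S$.

If $S$ is one-dimensional, this means $v_S=0$. If $S$ is large, then $v\mapsto v_S$ is the restriction to $S_0$ of the module projection $\bigoplus_{S'\in\Sigma}S'\to S$. Its image is a proper submodule of $S$, so again $v_S=0$.

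Thus $\operatorname{supp}S_0\subseteq E$. By (5.8), $S_0=\mathbb R\chi_0$ for a character $\chi_0$ occurring in an element of $E$. In particular, $S_0$ is slow.

Let $F$ be the span of the characters that lie in $[S_0]$. For an element (5.8) of $\operatorname{supp}S_0$, either both of its characters lie in $F$ or neither does. Project the basis expansion of $\chi_0$ onto $F$ along the remaining characters. This deletes exactly the basis vectors of the second kind and leaves $\chi_0$ unchanged. By uniqueness of the expansion, there are none. Hence $[S_0]=F$ is a submodule, so it equals $W$. This contradicts the slowness of $S_0$.

*The case $\mu=0$.* Here $\mathcal A$ is Frobenius, so $W\cong\mathcal A$. Every vector of $\operatorname{supp}S_0$ lies in a maximal submodule of $W$. Also, $L/L'$ is scalar for all left ideals $0\ne L'\subseteq L\ne\mathcal A$.

If $\mathcal A$ is local, then $W$ has a unique maximal submodule, and it contains $T(S_0)$. Then (5.2) contradicts $\mu=0$.

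Suppose $\mathcal A$ is semisimple of length $\ell\ge2$. If $\ell\ge3$, any $\ell-2$ of the summands in a decomposition into simple left ideals form a scalar module. All summands are then one-dimensional, hence pairwise non-isomorphic. This forces $\mathcal A\cong\mathbb R^3$, which is excluded. If $\ell=2$, then $\mathcal A\cong D\times D'$, since $\operatorname{Mat}_2(D)$ is excluded. Now $W$ has just two proper nonzero submodules, and they are complementary. As $\operatorname{supp}S_0$ lies in their union, $[S_0]=S_0$, contrary to admissibility.

Finally, suppose that $\mathcal A$ is not local and $\mathfrak r\ne0$. Every proper left ideal of $\mathcal A/\mathfrak r$ is scalar, so $\mathcal A/\mathfrak r\cong\mathbb R^2$. Let $L'\subseteq\mathfrak r$ be a minimal left ideal. Modulo $L'$, the two maximal ideals are scalar with different characters. Their intersection $\mathfrak r$ therefore equals $L'$, and $d=3$.

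Thus $W$ has exactly two maximal submodules. Both are planes, and one of them is $\operatorname{soc}W$. By admissibility, each contains at most one basis vector, and $|\operatorname{supp}S_0|\ge2$. Hence $\operatorname{supp}S_0$ consists of one vector inside the socle and one outside it. This is impossible, because $S_0\subseteq\operatorname{soc}W$. □

**Corollary 5.5.** *A Frobenius algebra has $\delta=\mu+1$ unless it is one of the seven algebras in Theorem 5.1(a). The least depths of the admissible bases form the set $\{1,\dots,\delta\}$ if $\mathcal A$ is Frobenius, and $\{2,\dots,\delta\}$ otherwise.*

*Proof.* A returning chain has $\mathfrak mL_0\subseteq L_0\cap\mathfrak mL_r=0$. In a Frobenius algebra, some form $(w,x)\mapsto\varphi(wx)$ is non-degenerate. The orthogonal complement of the hyperplane $\mathfrak m$ is a line, so $\dim L_0\le1$. Hence there is no returning chain. The second assertion follows from Theorems 4.1 and 2.1(c). □

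**Corollary 5.6.** *For every $d\ge1$, the maximum of $\delta(\mathcal A)$ over associative algebras with identity of dimension $d$ is $\lceil d/2\rceil$.*

*Proof.* Non-scalar factors have dimension at least two. An inner chain of length $r$ therefore requires $d\ge2r+2$, and a returning one requires $d\ge2r+3$. Algebras of dimension at most two are Frobenius, and the seven exceptional algebras satisfy the bound. Theorem 5.1 now gives $\delta\le\lceil d/2\rceil$.

The algebras $\mathbb R^d$ attain the bound for $d\le3$. For even $d\ge4$, the algebra $\mathbb R[x]/(x^d)$ has the inner chain
$$(x^{d-1})\subset(x^{d-3})\subset\dots\subset(x)$$
of length $d/2-1$.

For $d=2r+3$ with $r\ge1$, take $\mathcal A=T_2(\mathbb R)\times\mathbb C^r$, where $T_2(\mathbb R)$ is the algebra of upper triangular $2\times2$ matrices. Let $L_0=\operatorname{span}(E_{11},E_{12})$, and obtain $L_t$ by adding the first $t$ copies of $\mathbb C$. Let $\mathfrak m$ be the kernel of the $(1,1)$ entry. Then $E_{11}\in L_1\setminus\mathfrak m$ and $\mathfrak mL_r=0\times\mathbb C^r$. The chain is returning, so $\delta\ge r+2$ by Lemma 3.2. □

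**Remark 5.7.** Hypercomplex bases are usually taken to contain $1$. The depths $2,\dots,\mu+1$ are all attained under this convention. In Lemma 3.1 the last vector $e_d$ may be chosen invertible, since this is one more nonempty Zariski-open condition. Right multiplication by $e_d^{-1}$ is an automorphism of the left module $\mathcal A$, so it preserves the least depth, and it sends $e_d$ to $1$.

## 6. Examples

**Example 6.1 (Algebras without characters).** If $\mathcal A$ is associative with identity, has no character, and has length $\ell\ge2$ as a left module, then $\mu=\ell-2$. In particular,
$$\delta(\operatorname{Mat}_m(D))=\begin{cases}m,&m\le3,\\ m-1,&m\ge4.\end{cases}$$
For simple algebras the worst-case depth thus has order $\sqrt d$. Every non-simple semisimple algebra without characters has $\delta=\ell-1$.

**Example 6.2 (Semisimple algebras with characters).** Let $\mathcal A$ be semisimple, with $b$ large simple summands and $c\ge1$ one-dimensional ones, where $b+c\ge2$. The one-dimensional summands are pairwise non-isomorphic. A subquotient with $b'$ large and $c'$ one-dimensional summands therefore has $\lambda=b'+\lfloor c'/2\rfloor$. Maximizing over the deletion of two summands gives $\mu=b+\lfloor c/2\rfloor-1$. Hence
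$$\delta(\mathcal A)=b+\lfloor c/2\rfloor\qquad(\mathcal A\not\cong\mathbb R^3).$$
This covers the real group algebra of every nontrivial finite group. For cyclic groups, $\delta(\mathbb R[C_m])=\lfloor m/2\rfloor$ when $m\ge2$. Also $\delta(\mathbb R[S_3])=3$, so the depth-three basis found by random search in Saad [2026, Section 7] is extremal.

Non-degenerate Clifford algebras are semisimple and are covered by these two examples. We now treat $\mathrm{Cl}(p,q,z)$, which has $p$, $q$ and $z$ anticommuting generators of square $1$, $-1$ and $0$, respectively.

**Proposition 6.3 (Degenerate Clifford algebras).** *Let $z\ge1$, and let $\ell_{p,q}$ be the length of $\mathrm{Cl}(p,q,0)$ as a left module over itself. Then*
$$\delta(\mathrm{Cl}(p,q,z))=\begin{cases}\max\{1,\,2^{z-1}-1\},&(p,q)=(0,0),\\ 2^z,&(p,q)=(1,0),\\ 2^z\ell_{p,q}-1,&\text{otherwise}.\end{cases}$$

*Proof.* Every Clifford algebra is Frobenius [Saad, 2026, Proposition 6.2(a)]. These algebras are not semisimple, so $\delta=\mu+1$ by Corollary 5.5. The null generators generate $\mathfrak r$, and $\mathfrak r^i/\mathfrak r^{i+1}$ is a free $\mathrm{Cl}(p,q,0)$-module of rank $\binom zi$. The total length is $2^z\ell_{p,q}$.

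A generator of square $-1$ rules out characters, as do two anticommuting invertible generators. Example 6.1 then gives the third formula.

If $(p,q)=(1,0)$, each radical layer is a sum of copies of $\mathbb R^2$. There is thus a composition series whose two characters alternate. Discard its first and last factors and group the others in consecutive pairs. This gives $\mu\ge2^z-1$, which is the largest value allowed in dimension $2^{z+1}$.

It remains to treat the exterior algebra $\Lambda_z$. For $z=1$ we have $\mu=0$, so let $z\ge2$. Write $\Lambda_z=\Lambda_{z-1}\oplus g\Lambda_{z-1}$, and take a composition series $(I_t)$ of $\Lambda_{z-1}$ by graded ideals. The ideals $I_t\oplus gI_t$ give $2^{z-1}$ non-scalar factors. Discarding the first and last yields $\mu\ge2^{z-1}-2$.

Conversely, every inner chain lies between the one-dimensional socle and $\mathfrak r$. A generic element $x$ of degree one acts nontrivially on each of its factors. The length of the chain is therefore at most the rank of $x$ on $\mathfrak r/\operatorname{soc}\Lambda_z$. The space $x\mathfrak r$ has dimension $2^{z-1}-1$ and contains the socle, so this rank is $2^{z-1}-2$. □

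**Table 1.** The general bound of Saad [2026] and the exact worst-case depth.

| Algebra | Bound $d-1$ | $\delta$ |
|---|---|---|
| $\mathbb R[S_3]$ | 5 | 3 |
| Dual quaternions, $\mathrm{Cl}(0,2,1)$ | 7 | 1 |
| Spacetime algebra, $\mathrm{Cl}(1,3,0)\cong\operatorname{Mat}_2(\mathbb H)$ | 15 | 2 |
| Projective algebra, $\mathrm{Cl}(3,0,1)$ | 15 | 3 |
| Conformal algebra, $\mathrm{Cl}(4,1,0)\cong\operatorname{Mat}_4(\mathbb C)$ | 31 | 3 |
| $\operatorname{Mat}_m(\mathbb R)$, $m\ge4$ | $m^2-1$ | $m-1$ |

## 7. Conclusion and open problems

For an associative algebra with identity, the possible least universal depths form an interval. Its lower end records whether the algebra is Frobenius, and Theorem 5.1 gives its upper end in terms of chains of left ideals. This settles the first open problem of Saad [2026]. Two questions are not resolved here.

1. *Non-associative algebras.* With algebra-valued output weights, Theorem 4.1 leaves the two values $\mu+1$ and $\mu+2$ when $\nu=\mu+1$. Our proof of Theorem 5.1 uses module theory and does not decide between them without associativity.
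2. *Computing the invariant.* Section 6 evaluates $\mu$ for semisimple algebras, associative algebras without characters, and Clifford algebras. Can $\mu$ be computed efficiently from an arbitrary multiplication table?
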